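\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}'}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\id}{id}

\title{Non-Trivial Diffeomorphism-Invariant Reproducing Kernel Hilbert Spaces Are Generalized Sobolev Spaces, Locally and up to a Nugget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a connected smooth manifold without boundary, we determine all real reproducing kernel Hilbert spaces that are invariant under compactly supported isotopies. Nothing is assumed about the kernel. Up to locally square-summable functions, such a space either consists of constants or is locally a Sobolev space of generalized smoothness. If the manifold is compact, we further show that an invariant Banach space of functions that is contained in some reproducing kernel Hilbert space is contained in an invariant one. The underlying theorem also decides, including the limit cases, when a Hilbert space fits between two Besov or Triebel--Lizorkin Banach spaces on a bounded domain.
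\end{abstract}

\vspace*{2ex}

Given a connected $C^\infty$-manifold $M$ of dimension $d\geq1$ without boundary, such as a sphere or a domain in $\R^d$, we write $G(M)$ for the group of diffeomorphisms that are joined to the identity by a compactly supported smooth isotopy. We call a space $E$ of real functions or distributions on $M$ \emph{invariant} if $f\circ\varphi\in E$ for all $f\in E$ and $\varphi\in G(M)$. Norms need not be preserved. The space $C(M)$ is invariant, and so are the H\"older, Sobolev, Besov, and Triebel--Lizorkin spaces.

Steinwart \cite{St} proved that no reproducing kernel Hilbert space (RKHS) contains all continuous functions on an uncountable compact metric space. Sch\"olpple and Steinwart \cite{SS} then asked when an RKHS lies between two given Banach spaces of functions. For Besov and Triebel--Lizorkin spaces they found that, apart from limit cases left open there, this happens only if a Sobolev space already lies in between. It is thus natural to ask which RKHSs are invariant, and whether a non-invariant RKHS can ever do better in such an embedding problem.

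To answer these questions, we call a continuous $w:[1,\infty)\to(0,\infty)$ a \emph{weight} if there is a $C$ with $C^{-1}\leq w(s)/w(t)\leq C$ whenever $t\leq s\leq 2t$. The generalized Sobolev space $H^w(\R^d)$ consists of the tempered distributions with
\[
 \int_{\R^d} w(1+|\xi|)^2\,|\hat f(\xi)|^2\,d\xi<\infty .
\]
For $w(t)=t^s$ this is the usual space $H^s$. Using charts, we obtain the space $H^w_\loc(M)$ and its subspace $H^w_c(M)$ of compactly supported elements. If
\begin{equation}\label{int}
 \int_1^\infty t^{d-1}w(t)^{-2}\,dt<\infty ,
\end{equation}
their elements have continuous representatives, with which we identify them. Moreover, $\ell_{2,\loc}(M)$ denotes the space of functions with $\sum_{x\in K}f(x)^2<\infty$ for all compact $K$, and $\ell_{2,c}(M)$ consists of those that vanish outside a compact set. For compact $M$ we drop the subscripts $\loc$ and $c$. The space of constant functions is denoted by $\R$.

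\begin{theorem}\label{class}
An RKHS $H$ on $M$ is invariant if and only if one of the following holds, where $w$ is a weight satisfying \eqref{int}:
\begin{enumerate}
\item[i)] $H\subset\R$;
\item[ii)] $\ell_{2,c}(M)\subset H\subset\R+\ell_{2,\loc}(M)$;
\item[iii)] $H^w_c(M)\subset H\subset H^w_\loc(M)$;
\item[iv)] $H^w_c(M)+\ell_{2,c}(M)\subset H\subset H^w_\loc(M)+\ell_{2,\loc}(M)$.
\end{enumerate}
In particular, the invariant RKHSs on a compact $M$ are $\{0\}$, $\R$, the spaces $H^w(M)$ with \eqref{int}, and the sums of these spaces with $\ell_2(M)$.
\end{theorem}

The kernel of $H$ is not assumed to be bounded or measurable. The space $\ell_2(M)$ has the kernel $\one_{\{x=y\}}$, which is called a nugget in geostatistics. For continuous kernels only \emph{i)} and \emph{iii)} occur.

By a \emph{Banach space of functions} we always mean one with continuous point evaluations. Likewise, a \emph{Banach space of distributions} is continuously included in $\D(M)$, the dual of the space of smooth compactly supported densities, equipped with its weak topology. The next two theorems answer the second question.

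\begin{theorem}\label{contain}
Let $E$ be an invariant Banach space of functions that is contained in some RKHS on $M$. Then there is a weight $w$ satisfying \eqref{int} such that
\[
 E\subset H^w_\loc(M)+\ell_{2,\loc}(M).
\]
If $E\subset C(M)$, the second summand can be omitted. In particular, if $M$ is compact, then $E$ is contained in an invariant RKHS.
\end{theorem}

\begin{theorem}\label{between}
Let $E\subset H\subset F$ be Banach spaces of distributions on $M$. Assume that $E$ and $F$ are invariant, that $E\not\subset\R$, and that $H$ is a Hilbert space. Then there is a weight $w$ such that
\[
 E\subset H^w_\loc(M)\qquad\text{and}\qquad H^w_c(M)\subset F .
\]
In particular, if $M$ is compact, then $E\subset H^w(M)\subset F$.
\end{theorem}

The choice $E=H=F$ shows that on a compact $M$ every invariant Hilbert space of distributions, other than $\{0\}$ and $\R$, is some $H^w(M)$.

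The spaces $H^w$ belong to a family introduced by H\"ormander. Mikhailets and Murach \cite{MM} characterized them as the Hilbert interpolation spaces between Sobolev spaces, and their invariance is known. To our knowledge, the converse has not been proved before. The closest results we know concern analytic functions. Arazy and Fisher \cite{AF} characterized the Dirichlet space by M\"obius invariance of its seminorm, and Ikeda, Ishikawa, and Sawano \cite{IIS} showed that only affine maps act on the RKHSs of certain analytic kernels. Invariance is also the property needed to treat Koopman operators by kernel methods, see e.g.~\cite{KP}, where Sobolev RKHSs are used for this reason.

Our proofs adapt three known devices. These are a commutator trick from the theory of transformation groups \cite{CF,Mann}, de Rham's smoothing operators \cite{dR}, and the averaging of factorizations over translations, see e.g.~\cite{KwP}. The first gives uniform bounds for sufficiently many diffeomorphisms. The second shows that membership in our spaces is a local property, although they are not assumed to be stable under multiplication by test functions. We can then move to the torus, where the third produces $w$. This proves Theorem~\ref{between}, from which we derive Theorems \ref{contain} and \ref{class}.

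Let us first recall some standard facts. By the closed graph theorem, inclusions between Banach spaces of functions, or of distributions, are continuous, and so is $C_\varphi f:=f\circ\varphi$ on an invariant space. The group $G:=G(M)$ is transitive and contains $G(U)$ for every open connected $U\subset M$. The group $G(\R^d)$ contains $\id+v$ whenever $v$ is smooth, compactly supported, and $\norm{Dv}_\infty<1$. Every orientation-preserving affine map agrees on a given ball with an element of $G(\R^d)$.

An operator that is bounded on $H^\nu$ and on $H^{-\nu}$ has dyadic frequency blocks of $L_2$-norm $O(2^{-\nu|i-j|})$. By Schur's test it is bounded on $H^w$ if $\nu$ is large. This applies to cut-offs, changes of coordinates, and periodization. Hence $H^w_\loc(M)$ is well defined and invariant, and on $\T^d:=\R^d/(2\pi\Z)^d$ it has the squared norm $\sum_n w(1+|n|)^2|\hat f(n)|^2$. Evaluating trigonometric polynomials at a point shows that \eqref{int} is also necessary for $H^w_c\subset L_\infty$.

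The closed balls of a Hilbert space of distributions are weakly compact. They are therefore compact in $\D$, and on them the weak topology agrees with that of $\D$. In particular, a map from a compact metric space into such a space that is norm-bounded and $\D$-continuous is weakly continuous, and hence Bochner integrable for every finite Borel measure.

We begin with the uniform bounds. We write $[\alpha,\beta]:=\alpha\beta\alpha^{-1}\beta^{-1}$, and the constants $c,C>0$ may change from line to line.

\begin{lemma}\label{bounds}
Let $N:G\to[1,\infty)$ satisfy $N(\varphi\psi)\leq N(\varphi)N(\psi)$. Then every point of $M$ has an open neighborhood $W$ and a constant $C$ with the following property. For every finite $A\subset W$ and every open $V\supset A$, there are a compact neighborhood $K$ of $A$ and a $\beta\in G$ such that $K$ and $\beta(K)$ are disjoint subsets of $V$, and
\[
 \alpha^\sharp:=[\alpha,\beta]\qquad\text{satisfies}\qquad N(\alpha^\sharp)\leq C
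\]
for all diffeomorphisms $\alpha$ that are supported in $K$ and sufficiently $C^\infty$-close to the identity.
\end{lemma}

Note that $\beta\alpha^{-1}\beta^{-1}$ is supported in $\beta(K)$. Hence $\alpha^\sharp$ agrees with $\alpha$ on $K$ and is supported in $K\cup\beta(K)$.

\begin{proof}
Conjugation by a fixed element of $G$ changes $N$ by a bounded factor, so it suffices to find one non-empty $W$. We identify a chart with $\R^d$ and choose pairwise disjoint open balls $B_n'$ in the unit ball. We further choose closed balls $B_n\subset B_n'$ and $g_n\in G(B_n')$ with $g_n(B_n)\cap B_n=\emptyset$. Let $U_n$ be the set of diffeomorphisms $\alpha$ supported in $B_n$ with $\norm{\alpha-\id}_{C^n}<2^{-n-1}$.

We claim that $N([\alpha,\beta])$ is bounded on $U_n\times U_n$ for some $n$. Otherwise there are $\alpha_n,\beta_n\in U_n$ with
\begin{equation}\label{large}
 N([\alpha_n,\beta_n])>n\,N(g_n)^2N(g_n^{-1})^2,\qquad n\geq1 .
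\end{equation}
The maps $\alpha:=\id+\sum_n(\alpha_n-\id)$ and $\beta:=\id+\sum_n(\beta_n-\id)$ belong to $G$. Since bijections that move disjoint sets of points commute, we have $[\alpha,g_n]=\alpha_n\delta_n$ with $\delta_n:=g_n\alpha_n^{-1}g_n^{-1}$. The map $\delta_n$ is supported in $B_n'\setminus B_n$ and thus commutes with $\beta$. Consequently,
\[
 [[\alpha,g_n],\beta]=[\alpha_n,\beta]=[\alpha_n,\beta_n].
\]
This gives $N([\alpha_n,\beta_n])\leq C N(g_n)^2N(g_n^{-1})^2$ with $C$ independent of $n$, which contradicts \eqref{large}.

For an $n$ as in the claim, let $W$ be the interior of $B_n$. Given $A$ and $V$, we choose a $\beta\in U_n$ that is supported in $V$ and satisfies $\beta(A)\cap A=\emptyset$. Every sufficiently small compact neighborhood $K$ of $A$ then has the required properties.
\end{proof}

Let $x\in M$, let $V$ be a neighborhood of $x$ inside a chart, and apply the lemma to $A=\{x\}$. We take a test function $\chi$ that is supported in $K$ and equals $1$ on an open $V'\ni x$. For affine maps $a$ of the chart that are close to the identity we put $\tau_a:=(\id+\chi\cdot(a-\id))^\sharp$. This family depends smoothly on $a$, is supported in a fixed compact $L\subset V$, and satisfies
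\begin{equation}\label{family}
 \tau_{\id}=\id,\qquad \tau_a=a\ \text{ on }V',\qquad \sup_aN(\tau_a)<\infty .
\end{equation}
If $a$ is the translation by $u$, we write $\tau_u$. For a smooth probability density $\eta$ supported near $0$, we call
\[
 Tf:=\int f\circ\tau_u\;\eta(u)\,du
\]
an \emph{averaging operator}. It acts continuously on $\D(U)$ for every open $U\supset L$. On $V'$ it is a convolution, so $Tf$ is smooth there. The difference $f-Tf$ is supported in $L$, and it vanishes if $f=0$ near $L$. By shrinking the support of $\eta$ we can ensure that $T$ enlarges supports and singular supports as little as we please.

\begin{proof}[Proof of Theorem \ref{between}]
We use Lemma \ref{bounds} with
\[
 N(\varphi):=\max\bigl\{1,\norm{C_\varphi:E\to E},\norm{C_\varphi:F\to F}\bigr\}.
\]

\emph{Step 1: We may assume that all averaging operators map $E$ into $E$ and $F$ into $F$.}
Let $B$ be the closure in $H$ of the unit ball of $E$. Its span $\tilde E$ is a Banach space with unit ball $B$. Since $B$ is weakly compact in $H$, it is also the closure of the unit ball of $E$ in $\D(M)$. Therefore $C_\varphi B\subset N(\varphi)B$.

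For $f\in\tilde E$, the integral defining $Tf$ is thus a Bochner integral in $H$, and hence also in $F$. As $B$ is closed and convex, we obtain $Tf\in\tilde E$, and \eqref{family} gives $\norm{Tf}_F\leq C\norm f_F$. Let $H_0$ and $F_0$ be the closures of $\tilde E$ in $H$ and $F$. Then $F_0$ is invariant and $TF_0\subset F_0$. Since
\[
 E\subset\tilde E\subset H_0\subset F_0\subset F,
\]
we can replace $E,H,F$ by $\tilde E,H_0,F_0$. The function $N$ still bounds the norms of $C_\varphi$ on the two outer spaces.

\emph{Step 2: We have $C_c^\infty(M)\subset E$.}
Let $f\in E$ be non-constant, and take a family \eqref{family} at a point in the support of $df$. If $\eta$ is sufficiently concentrated, then $g:=Tf\in E$ is smooth on $V'$ and has non-zero differential at some point of $V'$. Near this point we choose coordinates in which $g(x)=x_1$. For a test function $\chi$ in this chart and small $\varepsilon>0$, the map $\varphi:=\id+(\varepsilon\chi,0,\dots,0)$ belongs to $G$, and
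\begin{equation}\label{test}
 g\circ\varphi-g=\varepsilon\chi .
\end{equation}
Hence $\chi\in E$. Transitivity and a partition of unity give the claim.

\emph{Step 3: Locality.}
Let $X\in\{E,F\}$ and let $U\subset M$ be open. We say that $f\in\D(U)$ is \emph{locally in $X$} if it agrees near each point of $U$ with an element of $X$. For such $f$ we show:
\begin{enumerate}
\item[(a)] For every compact $K\subset U$, some element of $X$ with compact support in $U$ agrees with $f$ near $K$.
\item[(b)] If $U=M$ and $f$ has compact support, then $f\in X$.
\end{enumerate}
We choose finitely many families \eqref{family} whose sets $V_1',\dots,V_n'$ cover $K$, and whose supports $L_i\subset U$ are so small that $f$ agrees near $L_i$ with some $h_i\in X$. Let $T_1,\dots,T_n$ be corresponding averaging operators and $T:=T_n\cdots T_1$. If the densities are sufficiently concentrated, then $Tf$ is smooth near $K$, and $T_{i-1}\cdots T_1(f-h_i)$ vanishes near $L_i$ for each $i$. Thus
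\[
 f-Tf=\sum_{i=1}^n(\id-T_i)T_{i-1}\cdots T_1f=\sum_{i=1}^n(\id-T_i)T_{i-1}\cdots T_1h_i
\]
is an element of $X$ with compact support in $U$. Let $\chi$ be a test function that equals $1$ near $K$ and is supported where $Tf$ is smooth. By Step~2, $f-Tf+\chi Tf$ belongs to $X$, which proves (a). For (b) we let $K$ be a compact neighborhood of the support of $f$. For concentrated densities we then have $Tf\in C_c^\infty(M)$, and hence $f\in X$.

\emph{Step 4: Affine changes of variables.}
We now identify a chart with $\R^d$. For $X\in\{E,H,F\}$ and a bounded open $V\subset\R^d$ we write
\[
 \norm f_{X,V}:=\inf\bigl\{\norm g_X: g\in X,\ g=f\text{ on }V\bigr\}\in[0,\infty].
\]
This is the norm of the Banach space $X_{|V}$ of restrictions, which is a Hilbert space if $X=H$.

Let $X\in\{E,F\}$. If $\overline V\subset V_1\cup\dots\cup V_n$, then
\begin{equation}\label{glue}
 \norm f_{X,V}\leq C\sum_{i=1}^n\norm f_{X,V_i}.
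\end{equation}
Indeed, the distributions on $\bigcup_iV_i$ for which the sum is finite form a Banach space. By (a), restriction maps this space into $X_{|V}$, and the closed graph theorem applies.

Next, let $\mathcal A$ be a compact set of orientation-preserving affine maps with $a(\overline V)\subset U$ for all $a\in\mathcal A$, where $U$ is bounded and open. Then
\begin{equation}\label{affine}
 \norm{f\circ a}_{X,V}\leq C\norm f_{X,U},\qquad a\in\mathcal A .
\end{equation}
To see this, it suffices to bound $\norm{g\circ a}_{X,V}$ by $C\norm g_X$ for $g\in X$ and all $a$ near a fixed $a_0$. Since $a_0$ agrees near $\overline V$ with an element of $G$, we may assume $a_0=\id$. Then \eqref{family} gives the bound on a neighborhood of each point of $\overline V$, and \eqref{glue} combines finitely many of these bounds.

We put $Q:=(-4,4)^d$ and $\norm f_*:=\sup_{u\in\R^d}\norm{f(\cdot+u)}_{E,Q}$. Covering $\overline U$ by finitely many translates of $\frac12Q$, we see from \eqref{glue} and \eqref{affine} that $\norm f_{E,U}\leq C_U\norm f_*$ for every bounded open $U$. Applying this and \eqref{affine} to all translates of $f$ gives $\norm{f(\lambda R\,\cdot)}_*\leq C\norm f_*$ for $\lambda\in[1/2,2]$ and $R\in SO(d)$. By iteration there is a $\kappa\geq0$ with
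\[
 \norm{f(\lambda R\,\cdot)}_*\leq C\max\{\lambda,\lambda^{-1}\}^\kappa\norm f_*,\qquad\lambda>0,\ R\in SO(d).
\]

Now let $f$ be $(2\pi\Z)^d$-periodic and locally in $E$. In the definition of $\norm f_*$ it suffices to take $u\in[-\pi,\pi]^d$. Hence \eqref{affine} and (a) give $\norm f_*\leq C\norm f_{E,2Q}<\infty$, and we obtain
\begin{equation}\label{upper}
 \norm{f(\lambda R\cdot{}+u)}_{H,Q}\leq C\max\{\lambda,\lambda^{-1}\}^\kappa\norm f_{E,2Q}.
\end{equation}
Conversely, fix $\lambda_0$ so large that the inverse of $x\mapsto\lambda Rx+u$ maps $\overline Q$ into $Q$ whenever $\lambda\geq\lambda_0$ and $u\in[-\pi,\pi]^d$. Then \eqref{affine} for $X=F$, together with $H\subset F$, gives
\begin{equation}\label{lower}
 \norm f_{F,Q}\leq C\norm{f(\lambda R\cdot{}+u)}_{H,Q},\qquad\lambda\in[\lambda_0,2\lambda_0].
\end{equation}
Both estimates are uniform in $R$ and $u$.

\emph{Step 5: The weight.}
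We complexify $H_{|Q}$ and write $e_\xi(x):=e^{i\xi\cdot x}$. By Step~2 and the closed graph theorem, $\xi\mapsto\norm{e_\xi}_{H,Q}$ is finite and continuous. It is also positive, and it is even because $H$ is real. With $\rho(\lambda):=\min\{\lambda,\lambda^{-1}\}^{2\kappa+1}$ and the Haar probability measure $dR$ we define
\[
 \mu(\xi):=\int_0^\infty\int_{SO(d)}\norm{e_{\lambda R^T\xi}}_{H,Q}^2\,dR\;\rho(\lambda)\,\frac{d\lambda}\lambda .
\]
This function is radial, by the invariance of $dR$ if $d\geq2$ and by evenness if $d=1$. It is positive, and by \eqref{upper} it is finite on $\Z^d$. A substitution in $\lambda$ shows
\[
 t^{-2\kappa-1}\mu(\xi)\leq\mu(t\xi)\leq t^{2\kappa+1}\mu(\xi),\qquad t\geq1 .
\]
Hence $w(t):=\mu(t,0,\dots,0)^{1/2}$ is a weight, and $\mu(n)$ is comparable to $w(1+|n|)^2$ on $\Z^d$.

Let $f$ again be periodic and locally in $E$. For fixed $\lambda$ and $R$, the map $u\mapsto f(\lambda R\cdot{}+u)_{|Q}$ from $\T^d$ to $H_{|Q}$ is bounded and $\D$-continuous. Its $n$-th Fourier coefficient is $\hat f(n)e_{\lambda R^Tn}$. With the normalized measure $du$, Parseval's identity gives
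\[
 \int_{\T^d}\norm{f(\lambda R\cdot{}+u)}_{H,Q}^2\,du=\sum_{n\in\Z^d}|\hat f(n)|^2\,\norm{e_{\lambda R^Tn}}_{H,Q}^2 .
\]
We integrate against $dR\,\rho(\lambda)\,d\lambda/\lambda$ and use \eqref{upper} and \eqref{lower}. This yields
\begin{equation}\label{key}
 c\,\norm f_{F,Q}^2\leq\sum_{n\in\Z^d}\mu(n)|\hat f(n)|^2\leq C\norm f_{E,2Q}^2 .
\end{equation}

\emph{Step 6: Conclusion.}
Let $f\in E$. By (a), $f$ agrees near $0$ with an element of $E$ supported in the unit ball. The periodization of this element is locally in $E$ by \eqref{affine}, so it belongs to $H^w(\T^d)$ by \eqref{key}. Thus every $f\in E$ is of class $H^w$ near $0$, and transitivity gives $E\subset H^w_\loc(M)$.

By Step 2, \eqref{key} holds for all trigonometric polynomials. These are dense in $H^w(\T^d)$, so every element of $H^w(\T^d)$ agrees on $Q$ with an element of $F$. Hence every $f\in H^w_\loc(M)$ agrees near $0$ with an element of $F$. By transitivity every such $f$ is locally in $F$, and (b) gives $H^w_c(M)\subset F$.
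\end{proof}

To apply Theorem \ref{between} to spaces of functions, we first need to know that these functions are measurable. For $f:M\to\R$ we put $\omega_f(x):=\limsup_{y\to x}|f(y)-f(x)|$.

\begin{lemma}\label{jumps}
Let $E$ be an invariant Banach space of functions that is contained in an RKHS $H$ on $M$. Then $\sup_K|f|\leq C_K\norm f_E$ for all compact $K\subset M$, and $\omega_f\in\ell_{2,\loc}(M)$ for all $f\in E$.
\end{lemma}

\begin{proof}
We use Lemma \ref{bounds} with $N(\varphi):=\max\{1,\norm{C_\varphi:E\to E}\}$. The first assertion follows from \eqref{family}, since $f(x+u)=(f\circ\tau_u)(x)$.

Let $k$ be the kernel of $H$. As in \cite{St}, we consider the sets $M_m:=\{x:k(x,x)\leq m\}$. By Baire's theorem, some $M_m$ is dense in a coordinate ball $W$, and we may assume that $W$ is as in Lemma \ref{bounds}.

Let $x_1,\dots,x_n\in M_m\cap W$ be distinct, and apply Lemma \ref{bounds} to this set. We choose test functions $\chi_i$ with disjoint supports in $K$ and $\chi_i=1$ near $x_i$. For $y_i$ close to $x_i$ we put
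\[
 \alpha_i:=\id+\chi_i\cdot(y_i-x_i),\qquad h_i:=f\circ\alpha_i^\sharp-f .
\]
The maps $\alpha_i^\sharp$ have disjoint supports. For every $I\subset\{1,\dots,n\}$ we thus have
\[
 \sum_{i\in I}h_i=f\circ\Bigl(\prod_{i\in I}\alpha_i\Bigr)^\sharp-f .
\]
It follows that $\norm{\sum_i\pm h_i}_H\leq C\norm f_E$ for all signs, where $C$ depends neither on $n$ nor on the points. Averaging the squared norm over the signs gives
\[
 \sum_{i=1}^n|f(y_i)-f(x_i)|^2=\sum_{i=1}^nh_i(x_i)^2\leq m\sum_{i=1}^n\norm{h_i}_H^2\leq mC^2\norm f_E^2 .
\]
Therefore $\sum_i\omega_f(x_i)^2\leq mC^2\norm f_E^2$.

Now let $z_1,\dots,z_n\in W$ be arbitrary distinct points. Since $M_m$ is dense in $W$, Lemma \ref{bounds} gives points $x_i\in M_m\cap W$ and a $\varphi\in G$ with $\varphi(x_i)=z_i$ and $N(\varphi)\leq C$. As $\omega_f(z_i)=\omega_{f\circ\varphi}(x_i)$, we conclude that $\omega_f$ is square-summable on $W$. Transitivity completes the proof.
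\end{proof}

In the situation of Lemma \ref{jumps}, every $f\in E$ is locally bounded and has only countably many discontinuities. It is thus a Borel function and defines a distribution $[f]$. With the quotient norm, $[E]:=\{[f]:f\in E\}$ is an invariant Banach space of distributions. If $[f]$ has a continuous representative $g$, then $f=g$ on a dense set, and hence
\begin{equation}\label{split}
 |f-g|\leq\omega_f,\qquad\text{so that}\qquad f-g\in\ell_{2,\loc}(M).
\end{equation}

\begin{proof}[Proof of Theorem \ref{contain}]
If $[E]\subset\R$, the inclusion follows from \eqref{split} for any weight satisfying \eqref{int}. Otherwise, let $H$, $m$, and $W$ be as in the last proof. If $f\in E$ is continuous at $x\in W$, then $|f(x)|\leq\sqrt m\,\norm f_H$. Hence $f\mapsto[f]_{|W}$ extends to a bounded operator from the closure of $E$ in $H$ into $L_\infty(W)$. Its range, with the quotient norm, is a Hilbert space between $[E]_{|W}$ and $L_\infty(W)$.

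These two spaces are invariant under $G(W)$, and by transitivity the first contains a non-constant element. Theorem \ref{between}, applied to the manifold $W$, gives a weight with
\[
 [E]_{|W}\subset H^w_\loc(W)\qquad\text{and}\qquad H^w_c(W)\subset L_\infty(W).
\]
The second inclusion implies \eqref{int}. The first implies $[E]\subset H^w_\loc(M)$ by transitivity, and \eqref{split} gives the asserted inclusion. If $f$ is continuous, then $f=g$ in \eqref{split}, so the second summand is not needed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
Case \emph{i)} clearly implies invariance. In the other three cases, $f\circ\varphi-f$ belongs to the left-hand space whenever $f$ belongs to the right-hand space, so $H$ is invariant.

Conversely, let $H$ be invariant and put $N(\varphi):=\max\{1,\norm{C_\varphi:H\to H}\}$. Recall that $H$ contains the pointwise limits of its bounded sequences, with the same bound on the norm. We first show
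\begin{equation}\label{nugget}
 H\not\subset C(M)\quad\Longrightarrow\quad\ell_{2,c}(M)\subset H .
\end{equation}
Let $f\in H$ be discontinuous at $x$. Since $f$ is locally bounded, there are $y_j\to x$ with $f(y_j)-f(x)\to b\neq0$. Lemma \ref{bounds} gives $\varphi_l\in G$ with $N(\varphi_l)\leq C$, whose supports shrink to $\{x\}$, and for which $(\varphi_l(x))$ is a subsequence of $(y_j)$. Then $f\circ\varphi_l-f$ converges pointwise to $b\one_{\{x\}}$. By transitivity, $H$ contains every $\one_{\{y\}}$, and by \eqref{family} the norms of these functions are locally bounded in $y$.

Let $W$ be a relatively compact set as in Lemma \ref{bounds}, and let $h=\sum_{i=1}^nc_i\one_{\{x_i\}}$ with distinct $x_i\in W$. For $I\subset\{1,\dots,n\}$ we choose $\varphi_l$ with $N(\varphi_l)\leq C$ whose supports shrink to $\{x_i:i\in I\}$, and which move these points off $\{x_1,\dots,x_n\}$. Then $h-h\circ\varphi_l$ converges pointwise to $\sum_{i\in I}c_i\one_{\{x_i\}}$, so this sum has norm at most $(C+1)\norm h_H$. Changing signs of the $c_i$ therefore changes the norm by a factor of at most $2C+3$. Averaging over the signs gives
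\[
 \norm h_H^2\leq(2C+3)^2\sum_{i=1}^nc_i^2\,\norm{\one_{\{x_i\}}}_H^2 .
\]
Thus $\ell_2(W)\subset H$, and \eqref{nugget} follows.

If $[H]\subset\R$, then \eqref{split} and \eqref{nugget} give \emph{i)} or \emph{ii)}. Otherwise we apply Theorem~\ref{between} with all three spaces equal to $[H]$. It gives a weight with
\[
 H^w_c(M)\subset[H]\subset H^w_\loc(M),
\]
and \eqref{int} holds because the functions in $H$ are locally bounded. If $H\subset C(M)$, this is \emph{iii)}. If not, then by \eqref{split} and \eqref{nugget} it remains to show $H^w_c(M)\subset H$ in order to obtain \emph{iv)}.

To this end, let $g\in H^w_c(M)$ and choose $f\in H$ with $[f]=g$. For $\varphi\in G$, the functions $f\circ\varphi-f$ and $g\circ\varphi-g$ differ by an element of $\ell_{2,c}(M)$, so $g\circ\varphi-g\in H$. If we take for $g$ a test function that equals a coordinate on a given ball, then \eqref{test} and a partition of unity show $C_c^\infty(M)\subset H$.

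For general $g$ we choose, as in Step 3 above, a product $T$ of averaging operators with $Tg\in C_c^\infty(M)$. Each factor $T_j$, defined by pointwise integration, maps $H$ into $H$. Indeed, for $h\in H$ and all finite sums we have
\[
 \Bigl|\sum_ic_iT_jh(x_i)\Bigr|\leq C\norm h_H\,\Bigl\Vert\sum_ic_ik(\cdot,x_i)\Bigr\Vert_H ,
\]
where $k$ is the kernel of $H$. Now $f-Tf\in H$ vanishes outside a compact set and represents $g-Tg$. By \eqref{split} and \eqref{nugget} we obtain $g-Tg\in H$, and hence $g\in H$.
\end{proof}

We close with two consequences. The first includes the limit cases for Besov and Triebel--Lizorkin spaces that were left open in \cite{SS}. Let $\Omega\subset\R^d$ be bounded, open, and connected. By $A^s_{p,q}(\Omega)$ we denote the restriction to $\Omega$ of a Besov or Triebel--Lizorkin space on $\R^d$. Here $s\in\R$ and $p,q\in[1,\infty]$, with $p<\infty$ in the Triebel--Lizorkin case. These spaces are invariant and stable under multiplication by test functions, see e.g.~\cite[Ch.~4]{Tr}.

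\begin{corollary}
Let $E=A^{s_1}_{p_1,q_1}(\Omega)$ and $F=A^{s_2}_{p_2,q_2}(\Omega)$, each from either scale, and put
\[
 \sigma_1:=s_1-d\,(1/p_1-1/2)_+,\qquad\sigma_2:=s_2+d\,(1/2-1/p_2)_+ .
\]
There is a Hilbert space of distributions between $E$ and $F$ if and only if either $\sigma_1>\sigma_2$, or $\sigma_1=\sigma_2$ and $E\subset H^{\sigma_1}(\Omega)\subset F$. If $E\subset C(\Omega)$, then $E$ is contained in an RKHS, with bounded kernel or not, if and only if $\sigma_1>d/2$.
\end{corollary}

\begin{proof}
The standard embeddings give $E\subset H^\sigma(\Omega)$ for $\sigma<\sigma_1$ and $H^\sigma(\Omega)\subset F$ for $\sigma>\sigma_2$. Hence the conditions are sufficient.

For the converse we assume $0\in\Omega$ and fix a test function $\chi\neq0$ supported near $0$. For a large integer $\nu$ and $\lambda\to\infty$ we consider
\[
 f_\lambda(x):=\chi(x)\cos(\lambda x_1),\qquad g_\lambda(x):=\lambda^{d/2}(\Delta^\nu\chi)(\lambda x).
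\]
Their norms in $A^s_{p,q}$ are of order $\lambda^s$ and $\lambda^{s+d/2-d/p}$, respectively, and both have $H^w$-norm of order $w(\lambda)$. Indeed, their $W_p^{\pm2\nu}$-norms are at most $C\lambda^{\pm2\nu}$ times their $L_p$-norms, which gives the upper bounds by interpolation. The lower bounds follow by duality, pairing each function with itself.

By the closed graph theorem, $E\subset H^w_\loc(\Omega)$ thus implies $w(\lambda)\leq C\lambda^{\sigma_1}$, and $H^w_c(\Omega)\subset F$ implies $w(\lambda)\geq c\lambda^{\sigma_2}$. If an intermediate Hilbert space exists, Theorem \ref{between} therefore gives $\sigma_1\geq\sigma_2$, and in the case of equality it gives $E\subset H^{\sigma_1}_\loc(\Omega)$ and $H^{\sigma_1}_c(\Omega)\subset F$. These inclusions extend to all of $\Omega$, because each element of $E$ or $H^{\sigma_1}(\Omega)$ is the restriction of a finite sum of translates of elements supported near $0$.

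If $E\subset C(\Omega)$ is contained in an RKHS, Theorem \ref{contain} gives a weight with \eqref{int} and $w(\lambda)\leq C\lambda^{\sigma_1}$. This forces $\sigma_1>d/2$.
\end{proof}

The second consequence says how much smooth structure is needed to single out a non-trivial RKHS. In particular, the topology, which suffices to define $C(M)$, is never enough.

\begin{corollary}
Let $M$ be compact and $r\in\{0,1,2,\dots\}$. There is an RKHS on $M$ that contains a non-constant continuous function and is invariant under all $C^r$-diffeomorphisms, meaning homeomorphisms if $r=0$, if and only if $r>d/2$.
\end{corollary}

\begin{proof}
For $r>d/2$ we can take $H^r(M)$. Conversely, let $H$ be such a space. By Theorem \ref{class}, its continuous elements form a space $H^w(M)$ with \eqref{int}. If $r\geq1$, then \eqref{test} applies to all $\chi\in C^r_c$ in a chart, so $C^r(M)\subset H^w(M)$. The functions $f_\lambda$ give $w(\lambda)\leq C\lambda^r$, and \eqref{int} forces $r>d/2$.

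For $r=0$ and $d\geq2$, the case $r=1$ already gives a contradiction. For $r=0$ and $d=1$ we identify a chart with $\R$. Then $\varphi-\id\in H$ for every compactly supported homeomorphism $\varphi$ of $\R$. Given a compactly supported $\chi\in W^1_1(\R)$, we choose a compactly supported $v\in W^1_1(\R)$ with $v'\geq|\chi'|-1/2$. Both $\id+v$ and $\id+v+\chi$ are such homeomorphisms, and hence $\chi\in H$. The functions $g_\lambda$ now give $w(\lambda)\leq C\lambda^{1/2}$, which contradicts \eqref{int}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AF} J.~Arazy and S.~D. Fisher. The uniqueness of the Dirichlet space among M\"obius-invariant Hilbert spaces. \emph{Illinois J. Math.}, 29, 1985.

\bibitem{CF} D.~Calegari and M.~H. Freedman. Distortion in transformation groups. With an appendix by Y.~de Cornulier. \emph{Geom. Topol.}, 10, 2006.

\bibitem{dR} G.~de Rham. \emph{Differentiable Manifolds}. Springer, 1984.

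\bibitem{IIS} M.~Ikeda, I.~Ishikawa, and Y.~Sawano. Boundedness of composition operators on reproducing kernel Hilbert spaces with analytic positive definite functions. \emph{J. Math. Anal. Appl.}, 511, 2022.

\bibitem{KP} F.~K\"ohne, F.~M. Philipp, M.~Schaller, A.~Schiela, and K.~Worthmann. $L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition. \emph{SIAM J. Appl. Dyn. Syst.}, 24, 2025.

\bibitem{KwP} S.~Kwapie\'n and A.~Pe{\l}czy\'nski. Absolutely summing operators and translation invariant spaces of functions on compact abelian groups. \emph{Math. Nachr.}, 94, 1980.

\bibitem{Mann} K.~Mann. Automatic continuity for homeomorphism groups and applications. \emph{Geom. Topol.}, 20, 2016.

\bibitem{MM} V.~A. Mikhailets and A.~A. Murach. \emph{H\"ormander Spaces, Interpolation, and Elliptic Problems}. De Gruyter, 2014.

\bibitem{SS} M.~Sch\"olpple and I.~Steinwart. Which spaces can be embedded in reproducing kernel Hilbert spaces? arXiv:2312.14711, version of February 2024.

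\bibitem{St} I.~Steinwart. Reproducing kernel Hilbert spaces cannot contain all continuous functions on a compact metric space. arXiv preprint, 2020; \emph{Arch. Math.}, 122, 2024.

\bibitem{Tr} H.~Triebel. \emph{Theory of Function Spaces II}. Birkh\"auser, 1992.

\end{thebibliography}
\end{document}
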